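# Faster Algorithms for Minimax Regret Single Facility Ordered Median Problems on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax regret location of one facility on a network with n nodes and m edges, under an ordered median objective whose λ-weights are uncertain. Demands and edge lengths are known. In the convex case the λ-weights are nonnegative, nondecreasing and confined to given intervals. We solve this case deterministically in O(m²n^{7/2} log³ n) time, improving the O(m²n⁶ log⁴ n) bound of Puerto, Rodríguez-Chía and Tamir. On trees the same case takes O(n^{7/2} log³ n) time, and O(n^{5/2} log⁴ n) time if the ratio between positive demands is polynomially bounded. We also obtain O(m²n⁴) time for interval weights without order constraints, and O(mn³ log n) time for the family of trimmed means.

## 1 Introduction

A decision must often be taken before all the data of an optimization problem are known. Each possible realization of the data is called a scenario. The regret of a decision under a scenario is the amount by which its cost exceeds the optimal cost for that scenario, and the minimax regret criterion asks for a decision whose largest regret is smallest. In network location the uncertain data are usually the demands or the edge lengths; see, e.g., [2,4].

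Puerto, Rodríguez-Chía and Tamir [12,13] introduced a model in which the objective itself is uncertain. It is only known to belong to a given family of ordered median functions (OMF). Such a function sorts the weighted distances from the customers to the facility and multiplies the i-th smallest by a coefficient λ_i. The median, center, k-centrum and trimmed mean objectives are all of this form [9].

The most expensive model in [12] is the convex one, where the λ-weights satisfy both interval and order constraints. To evaluate the regret of one location, their algorithm solves a min-cost flow problem for each of O(mn²) competing locations. It then minimizes the regret by parametric search.

Our main result, Theorem 3, reduces the running time for this model by a factor of more than n^{5/2}. Table 1 lists all our results next to the bounds stated in [12], of which we know no later improvement. All algorithms are exact and deterministic, and running times count arithmetic operations and comparisons. For a box without order constraints our gain is only logarithmic. We do not claim that any of the bounds is optimal.

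**Table 1.** Previous and new running times

| Objective function | Bound in [12] | This paper |
|---|---|---|
| OMF with interval weights | O(m²n⁴ log n) | O(m²n⁴) |
| (k₁,k₂)-trimmed mean | O(mn⁴) | O(mn³ log n) |
| Convex OMF with interval weights | O(m²n⁶ log⁴ n) | O(m²n^{7/2} log³ n) |
| The same on trees | O(n⁶ log⁴ n) | O(n^{7/2} log³ n) |
| The same on trees, demand ratio n^{O(1)} | O(n⁶ log⁴ n) | O(n^{5/2} log⁴ n) |

The convex case rests on three steps. We first replace the flow problem by an integral of maxima over sliding windows. We then compute this integral for all competing locations together, in O(√n log n) amortized time each. This is less than the time needed to write down the distance vector of a competitor. Finally, for trees, we show that the competitors can be confined to a subtree whose number of leaves is logarithmic in the total demand divided by the smallest positive demand.

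Several tools are borrowed. The reduction to finitely many competitors and to subedges on which the regret is convex is from [12], as is the use of Megiddo's parametric search [7]. Decomposition by thresholds is familiar from optimization under chain constraints; see, e.g., [1]. Our partition into slabs adapts an idea of Overmars and Yap [11] for Klee's measure problem.

Section 2 fixes the notation, and Section 3 defines the problem. Section 4 treats boxes and trimmed means. Section 5 treats the convex case, first on general networks and then on trees.

## 2 Notation

Let G = (V,E) be a simple connected undirected graph with V = {v_1,…,v_n}, n ≥ 2, and m edges of positive length. We write A(G) for the set of all points on its edges and d for the shortest path distance on A(G). The distances between nodes are computed in advance, in O(n³) time in general and O(n²) time on a tree.

Node v_i has a demand w_i ≥ 0, and not all demands are zero. Put D_i(x) = w_i d(v_i,x), and let d_(1)(x) ≤ … ≤ d_(n)(x) be these numbers in sorted order. The ordered median function with weights λ ∈ ℝⁿ is

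$$f_\lambda(x)=\sum_{i=1}^n\lambda_i\,d_{(i)}(x).$$

Let S_k(x) be the sum of the k largest of the D_i(x), with S_0 = 0. Setting λ_0 = 0, we have

$$f_\lambda=\sum_{k=1}^n(\lambda_{n-k+1}-\lambda_{n-k})\,S_k. \tag{1}$$

A *track* is an edge of G or, when G is a tree, the path between two distinct points of A(G). We identify a track with a real interval by arc length. On a track, every D_i is continuous and has at most two linear pieces.

**Lemma 1.** *On a track, the functions S_0,…,S_n can be described by O(n²) linear pieces in total. The description can be computed in O(n² log n) time.*

*Proof.* The breakpoints of the D_i cut the track into at most n+1 parts, on each of which all D_i are linear. In each part, sort these lines by their order just to the right of the left end, and start a new piece of every S_k. This creates O(n²) pieces in all.

Then sweep the part, exchanging adjacent lines when they cross. Simultaneous crossings are handled as consecutive exchanges, and pieces of length zero are dropped. An exchange of the k-th and (k+1)-st largest lines affects only S_k, and costs O(log n) time with a priority queue. Since D_i − D_j has at most three linear pieces, each pair is exchanged at most three times on the whole track. ∎

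For a given track P, let K_k be the number of pieces of S_k, so that Σ_k K_k = O(n²). The endpoints of the pieces are the *critical points* of P, and Y(P) denotes their set. Every f_λ is linear between consecutive critical points. Since d_(i) = S_{n−i+1} − S_{n−i}, the functions d_(i) also have O(n²) pieces in total.

## 3 The Minimax Regret Ordered Median Problem

Let Λ ⊂ ℝⁿ be a nonempty compact set of scenarios. For x, y ∈ A(G), define

$$R_y(x)=\max_{\lambda\in\Lambda}\bigl(f_\lambda(x)-f_\lambda(y)\bigr),\qquad R(x)=\max_{y\in A(G)}R_y(x).$$

The problem is to minimize R over A(G).

Call a family of tracks *dominating* if its union contains a minimizer of f_λ for every λ ∈ Λ. The edge set E is always dominating. Given a dominating family of p tracks, let Y be the set of all their critical points. Then |Y| = O(pn²), and each f_λ with λ ∈ Λ has a minimizer in Y. Hence

$$R(x)=\max_{y\in Y}R_y(x). \tag{2}$$

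The breakpoints of the D_i cut an edge into at most n+1 closed subedges, which we call *segments*. In a tree every edge is a single segment. The following fact is well known [9].

**Lemma 2.** *If 0 ≤ λ_1 ≤ … ≤ λ_n, then f_λ is convex on every segment. If G is a tree, it is convex on every path.*

*Proof.* Each D_i is convex on such a set. So is S_k, which is the maximum of all sums of k of the D_i. The coefficients in (1) are nonnegative. ∎

## 4 Specific Models

In this section the dominating family is E, and N = |Y| = O(mn²). We first consider a box Λ = [a_1,b_1] × … × [a_n,b_n]. Writing δ_i = d_(i)(x) − d_(i)(y) and t⁺ = max{t,0}, we have

$$R_y(x)=\sum_{i=1}^n\bigl(a_i\delta_i+(b_i-a_i)\delta_i^+\bigr). \tag{3}$$

A *hinge* is the positive part of a linear function of one variable. The next lemma is an instance of prune and search [8,14].

**Lemma 3.** *Suppose that N functions are given on an interval, each as a linear function plus a sum of hinges, with h hinges in total. Then their maximum can be minimized in O(N+h) time.*

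*Proof.* We keep an interval containing a minimizer. Let N and h denote the current counts, and put σ = N+h. Pair up the functions that have no hinge. The number of hinges plus the number of pairs is at least h + (N−h−1)/2 = (σ−1)/2.

A hinge with no root in the interior of the interval can be absorbed into the linear part. If the two lines of a pair do not cross in the interior, the lower one can be discarded. Take the median of the remaining roots and crossing points. A subgradient of the maximum at this point is found in O(σ) time, and it identifies a side that contains a minimizer.

After we restrict the interval to that side, at least half of the hinges and pairs have been resolved. Each of them lowers σ by one. Thus σ−1 shrinks by a factor of at least 4/3 in O(σ) time, until one linear function is left. ∎

As preprocessing, compute all the numbers d_(i)(y), y ∈ Y, and for each i sort Y by d_(i)(y). This takes O(nN log n) time.

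Now fix an edge. Its critical points divide it into O(n²) *elementary intervals*. Consider one linear piece of some d_(i) and one y ∈ Y. On this piece, the i-th term of (3) has at most one breakpoint, located where d_(i)(x) = d_(i)(y). As y runs through the i-th sorted list, these breakpoints appear in monotone order. One merge with the critical points therefore locates all of them among the elementary intervals, in O(N) time for the piece.

Each pair (piece, y) thus contributes to R_y a linear function on each of O(1) runs of consecutive elementary intervals, and at most one hinge on one elementary interval. There are O(n²N) such pairs. For each y, record the linear contributions at the ends of their runs and take prefix sums. In O(n²N) time this gives every R_y, on every elementary interval J, in the form required by Lemma 3.

The numbers h_J of hinges satisfy Σ_J h_J = O(n²N). By (2) and Lemma 3, R is minimized on the edge in O(Σ_J (N+h_J)) = O(n²N) time. Summing over the edges proves the following.

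**Theorem 1.** *If Λ is a box, the minimax regret ordered median problem on a general network can be solved in O(m²n⁴) time.*

We turn to the (k₁,k₂)-trimmed means, k₁+k₂ < n, which discard the k₁ smallest and the k₂ largest weighted distances and add the rest. These are the functions S_k − S_l with 0 ≤ l < k ≤ n. Hence

$$R(x)=\max_{l<k}\bigl(S_k(x)-S_l(x)-\zeta_{kl}\bigr),\qquad \zeta_{kl}=\min_{y\in A(G)}\bigl(S_k(y)-S_l(y)\bigr).$$

On one edge the functions S_k − S_l have at most Σ_{l<k}(K_k+K_l) = O(n³) pieces in total. Scanning these pieces gives all the ζ_kl in O(mn³) time. On each edge, R is then the upper envelope of O(n³) line segments. The upper envelope of M line segments can be constructed in O(M log M) time [5], and R attains its minimum on the edge at a vertex of this envelope.

**Theorem 2.** *The minimax regret (k₁,k₂)-trimmed mean problem on a general network can be solved in O(mn³ log n) time.*

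## 5 Minimax Regret Convex Ordered Median Problem

From now on the scenario set is

$$\Lambda_\le=\{\lambda:\ 0\le\lambda_1\le\dots\le\lambda_n,\ \ a_i\le\lambda_i\le b_i\ \text{ for } i=1,\dots,n\},$$

which we assume to be nonempty. Replacing a_i by max{0,a_1,…,a_i} and b_i by min{b_i,…,b_n} does not change this set. So we may assume that both sequences are nonnegative and nondecreasing. We also assume b_n > 0, since otherwise R = 0.

Put a_0 = 0 and b_{n+1} = b_n. For k = 0,…,n and 0 ≤ u < b_n, define

$$T_k=[a_{n-k},\,b_{n-k+1}),\qquad W(u)=\{k:\ u\in T_k\}.$$

The condition a_{n−k} ≤ u says that at most k of the a_i exceed u. The condition u < b_{n−k+1} says that at least k of the b_i exceed u. Therefore W(u) is the nonempty interval of integers

$$W(u)=\bigl\{k:\ |\{i:a_i>u\}|\le k\le|\{i:b_i>u\}|\bigr\}. \tag{4}$$

**Lemma 4.** *For all x, y ∈ A(G),*

$$R_y(x)=\int_0^{b_n}\max_{k\in W(u)}\bigl(S_k(x)-S_k(y)\bigr)\,du .$$

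*A scenario attaining R_y(x) can be found in O(n²) time.*

*Proof.* Let λ ∈ Λ_≤, and put k(u) = |{i : λ_i > u}|. By (4), k(u) ∈ W(u). Since λ is nondecreasing, the indices with λ_i > u are the last k(u) ones, so f_λ = ∫ S_{k(u)} du. This proves "≤".

Conversely, let κ(u) be the smallest maximizing index in W(u). Let λ_i be the measure of {u ∈ [0,b_n) : κ(u) ≥ n−i+1}. These numbers are nonnegative and nondecreasing in i. By (4), the set defining λ_i contains [0,a_i) and is contained in [0,b_i). Thus λ ∈ Λ_≤, and

$$f_\lambda=\int_0^{b_n}\sum_{i\ge n-\kappa(u)+1}d_{(i)}\;du=\int_0^{b_n}S_{\kappa(u)}\,du .$$

This proves "≥". The set W(u) is constant on each of O(n) intervals, so κ and λ can be computed in O(n²) time. ∎

### 5.1 Evaluating the Regret along a Track

Fix a track with critical points y_1 < … < y_q, where q = O(n²), and suppose that the description in Lemma 1 has been computed. For a point x ∈ A(G), put

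$$c_k=S_k(x),\qquad g_k(j)=c_k-S_k(y_j).$$

Say that k *beats* l at j if g_k(j) > g_l(j), or if the two values are equal and k < l. For each j this is a strict total order on {0,…,n}, and *best* refers to this order. A *test* decides whether k beats l at j. It compares c_k − c_l with a number that does not depend on x.

**Lemma 5.** *Given c = (c_0,…,c_n), all the values R_{y_1}(x),…,R_{y_q}(x) can be computed in O(n^{5/2} log n) time, by an algorithm with the following properties.*

*(a) The only comparisons that involve c are tests. They can be assigned to O(log n) rounds so that the list of tests in each round is determined by the outcomes in the earlier rounds.*

*(b) Once the outcomes of all tests are fixed, each output is an affine function of c.*

*Proof.* Let s = ⌈√n⌉. Sort the 2n+2 ends of the intervals T_k, counted with multiplicity, and cut [0,b_n) at every s-th entry of the list. This gives O(√n) nonempty half-open *slabs*, each with at most s ends in its interior.

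An index k is *long* for a slab Γ if Γ ⊆ T_k. It is *short* for Γ if an end of T_k lies in the interior of Γ. If it is neither, T_k is disjoint from Γ. Each slab has at most s short indices, and each index is short for at most two slabs.

Both ends of T_k are monotone in k, so the long indices of a slab form an interval of integers, possibly empty. Cut {0,…,n} at the two boundaries of each such interval, and also after every s-th index. This gives O(√n) *cells*, each of size at most s. The long indices of any slab are the union of a run of consecutive cells.

A *team* is either a cell or the set of short indices of a slab. Every index belongs to at most three teams, and so it has at most 3s teammates. None of these objects depends on c.

*Step 1: changes of order within teams.* Let k and l be teammates. The endpoints of the pieces of S_k and S_l divide 1,…,q into at most K_k+K_l ranges, with consecutive ranges sharing an end. On each range, g_k(j) − g_l(j) is a linear function of y_j. Hence the answer to "does k beat l at j?" changes at most once in the range. We test both ends and, if the answers differ, locate the change by binary search.

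This finds the order of every team at j = 1. It also finds every *flip*, that is, every triple (k,l,j) for which the teammates k and l are ordered differently at j−1 and at j. The number of ranges, and hence of flips, is at most

$$\sum_{\text{teammates }k,l}(K_k+K_l)\le 3s\sum_kK_k=O(n^{5/2}).$$

The step takes O(n^{5/2} log n) time. Its binary searches are independent, so its tests form O(log n) rounds. We group the flips by j.

We now sweep j = 1,…,q, keeping the current piece of every S_k. For each team and each member k, we maintain the set U_k of members that beat k, together with its size, in a balanced search tree ordered by index. Initialization costs O(ns log n), and each flip costs O(log n). Steps 2 and 3 are performed at every j, after all flips at j have been processed.

*Step 2: the best long index of each slab.* The best index of a cell is its member with U_k empty. We use the standard doubling table for range maxima [3]. For h = 1,2,…, find the best index in every run of 2^h consecutive cells, by one test between the winners of its two halves.

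Any run of cells is the union of two, possibly overlapping, runs in this table. One further test therefore gives the best long index κ_Γ of each slab Γ that has long indices. The cost is O(√n log n) for each j. The tests with the same h, for all j, form one round, and the final tests form one more.

*Step 3: the integral over each slab.* Fix a slab Γ and its team of short indices. For a member k, let ν_k be the length of

$$(\Gamma\cap T_k)\setminus\bigcup_{l\in U_k}T_l .$$

This is the part of Γ on which k is the best short index in W(u). Every W(u) is an interval of integers. So the set above is unchanged if the union is restricted to the predecessor and the successor of k in U_k, where these exist. Thus ν_k can be computed in O(log n) time, and it changes only when k takes part in a flip.

Keep the short indices in an array from best to worst, with k in position |U_k|+1. With k, store ν_k and the two coefficients of the linear function y ↦ ν_k(c_k − S_k(y)) on the current piece of S_k. A binary tree over the array supports updates and prefix sums in O(log n) time.

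An index that takes part in no flip at j keeps its position and its value ν_k. We therefore rewrite only the entries of the indices that take part in a flip or start a new piece. Over the whole sweep and all slabs, there are O(n^{5/2}) such updates.

By binary search in the array, find the prefix F consisting of the short indices that beat κ_Γ. If Γ has no long index, let F be the whole array. If u ∈ Γ lies in some T_k with k ∈ F, then the best index in W(u) is its best short index, which belongs to F. For every other u ∈ Γ it is κ_Γ. Consequently

$$\int_\Gamma\max_{k\in W(u)}g_k(j)\,du=\sum_{k\in F}\nu_k\,g_k(j)+\Bigl(|\Gamma|-\sum_{k\in F}\nu_k\Bigr)\,g_{\kappa_\Gamma}(j). \tag{5}$$

The last term is omitted if Γ has no long index, since the short intervals then cover Γ. The right side is obtained from prefix sums in O(log n) time. By Lemma 4, adding (5) over all slabs gives R_{y_j}(x).

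Steps 2 and 3 take O((n^{5/2} + q√n) log n) = O(n^{5/2} log n) time in total. The binary searches in Step 3 are independent of each other once the outcomes of Steps 1 and 2 are known, so they add O(log n) rounds. This proves (a). The sets F, the numbers ν_k and the indices κ_Γ are determined by the outcomes of the tests, so (5) proves (b). ∎

### 5.2 General Networks

Suppose that we have a dominating family of p ≤ n² tracks, with their descriptions. A *probe* at a point x₀ consists of the following computation. Apply Lemma 5 to every track, and choose y ∈ Y attaining the maximum in (2). Then use Lemma 4 to find λ ∈ Λ_≤ attaining R_y(x₀). A probe takes O(pn^{5/2} log n) time. The function φ = f_λ − f_λ(y) satisfies

$$\varphi\le R\ \text{ on } A(G),\qquad \varphi(x_0)=R(x_0). \tag{6}$$

A one-sided derivative of φ at x₀ can be computed in O(n log n) time, by sorting the D_i by value and breaking ties by derivative.

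Let x₀ be interior to a segment, on which φ is convex by Lemma 2. If the right derivative of φ at x₀ is nonnegative, (6) gives R(x) ≥ R(x₀) for all x ≥ x₀ in the segment. Otherwise the same inequality holds for all x ≤ x₀. Thus, if a closed interval contains a minimizer of R over the segment, a probe at an interior point identifies one of its two closed parts that still contains a minimizer.

**Lemma 6.** *Given a dominating family of p ≤ n² tracks with their descriptions, R can be minimized over a segment in O(pn^{5/2} log³ n) time.*

*Proof.* We apply parametric search [7], keeping a closed interval I of positive length that contains a minimizer. First compute the critical points of the edge, and perform a binary search over those in the segment. After O(log n) probes, every c_k = S_k(x) is linear on I.

Consider the algorithm of Lemma 5 on all p tracks, as x ranges over the interior of I. Suppose that the tests in the rounds before round r, and their outcomes, are the same for all such x. This holds trivially for r = 1. By property (a), the list of tests in round r is then also the same for all such x. We obtain this list by running the algorithm at the midpoint of I.

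Each test on the list asks for the sign of a linear function of x. Collect the roots of the nonconstant functions that lie in the interior of I. There are O(pn^{5/2} log n) of them. Probe at their median, shrink I, and repeat with the roots that remain in the interior. After O(log n) probes none remains, and the outcomes of round r are constant on the interior of I.

After all O(log n) rounds, property (b) shows that every R_y, y ∈ Y, is linear on the interior of I. By continuity it is linear on I. Evaluate these functions at the two ends of I, and minimize their maximum by Lemma 3 in O(|Y|) time. The total time is dominated by O(log² n) probes. ∎

On a general network we take E as the dominating family. The descriptions of its m tracks cost O(mn² log n) time. We apply Lemma 6 to each of the O(mn) segments and keep the best point found. This proves our main result.

**Theorem 3.** *The minimax regret convex ordered median problem with scenario set Λ_≤ can be solved on a general network in O(m²n^{7/2} log³ n) time.*

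### 5.3 Tree Networks

Let G be a tree. A *branch* at a point v ∈ A(G) is a connected component of A(G)∖{v}. For k = 1,…,n, choose a minimizer z_k of S_k, that is, a k-centrum. A convex ordered median function on a tree can be minimized in O(n log² n) time [6], so all the z_k are found in O(n² log² n) time. Let Z be the smallest connected subset of A(G) containing z_1,…,z_n.

**Lemma 7.** *For every λ ∈ Λ_≤, the subtree Z contains a minimizer of f_λ.*

*Proof.* Let y ∈ A(G), and let y′ be the point of Z closest to y. For every k, the point y′ lies on the path from y to z_k. By convexity, S_k(y′) ≤ max{S_k(y), S_k(z_k)} = S_k(y). Now (1) gives f_λ(y′) ≤ f_λ(y). ∎

If Z has ℓ ≥ 2 leaves, the paths from one leaf to the others form a dominating family of ℓ−1 tracks. If Z is a point, one edge containing it suffices. To bound ℓ, let w(V) be the total demand, w_min the smallest positive demand, and ρ the number of distinct positive demands. Put

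$$L=\min\bigl\{\,n,\ \ 1+\log_2\bigl(w(V)/w_{\min}\bigr),\ \ \rho\log_2 n\,\bigr\}.$$

**Lemma 8.** *The subtree Z has O(L) leaves.*

*Proof.* Every leaf is one of the z_k, so ℓ ≤ n. For θ ≥ 0, define

$$\Phi_\theta(x)=\sum_{i=1}^n\bigl(D_i(x)-\theta\bigr)^+,$$

which is convex on every path. We have S_k(x) ≤ kθ + Φ_θ(x), with equality when θ is the k-th largest of the D_i(x); this is the identity used in [10]. To each leaf z, assign one k with z = z_k, and let its *threshold* θ be the k-th largest of the D_i(z). For all x,

$$k\theta+\Phi_\theta(z)=S_k(z)\le S_k(x)\le k\theta+\Phi_\theta(x).$$

So each leaf minimizes Φ_θ for its own threshold θ.

For a branch B at a point v, put

$$\omega_v(B,\theta)=\sum_{v_i\in B,\ D_i(v)>\theta}w_i,\qquad \bar\omega_v(B,\theta)=\sum_{B'\ne B}\omega_v(B',\theta),$$

where B′ runs over the other branches at v. Define

$$\mu(\theta)=\max_{v,B}\ \min\{\omega_v(B,\theta),\ \bar\omega_v(B,\theta)\}.$$

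The function μ is nonincreasing, and each of its values is the total demand of a set of nodes. The derivative of Φ_θ at v in the direction of B equals

$$-\omega_v(B,\theta)+\sum_{v_i\notin B,\ D_i(v)\ge\theta}w_i. \tag{7}$$

*Claim 1. If a branch B at v contains a minimizer of Φ_θ, then*

$$\omega_v(B,\theta)\ge\bar\omega_v(B,\theta)\qquad\text{and}\qquad\omega_v(B,\theta)\ge\mu(\theta).$$

By convexity, (7) is nonpositive, which gives the first inequality. In particular, B maximizes ω_v(·,θ) among the branches at v.

For the second inequality, take any point v′ and any branch C at v′. If v′ = v, then ω_v(C,θ) ≤ ω_v(B,θ). Otherwise, let B′ be the branch at v that contains v′. Every branch at v′ that does not contain v lies in B′, and its nodes are farther from v than from v′. One of the two numbers ω_{v′}(C,θ) and $\bar\omega_{v'}(C,\theta)$ counts only nodes in such branches. That number is at most ω_v(B′,θ) ≤ ω_v(B,θ). This proves the claim.

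*Claim 2. If three distinct leaves have thresholds θ₁ ≥ θ₂ ≥ θ₃, then μ(θ₃) ≥ μ(θ₁) + μ(θ₂).*

The three leaves lie in distinct branches B₁, B₂, B₃ at the point v common to the three paths joining them. By Claim 1 and monotonicity in θ,

$$\omega_v(B_3,\theta_3)\ \ge\ \bar\omega_v(B_3,\theta_3)\ \ge\ \omega_v(B_1,\theta_1)+\omega_v(B_2,\theta_2)\ \ge\ \mu(\theta_1)+\mu(\theta_2).$$

The pair (v,B₃) in the definition of μ(θ₃) now gives the claim.

*Claim 3. All leaves but at most one have a threshold θ with μ(θ) ≥ w_min.*

Let z = z_k be a leaf with threshold θ. Suppose first that D_i(z) > θ for some i, and let B be the branch at z containing v_i. Since z minimizes Φ_θ, the derivative (7) at z is nonnegative. Hence there is a node v_j ∉ B with w_j > 0 and D_j(z) ≥ θ. At a point of B close enough to z, both D_i and D_j exceed θ, and v_i and v_j lie in different branches. Thus μ(θ) ≥ w_min.

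Otherwise S_1(z) = θ and S_k(z) = kθ. Then kS_1(x) ≥ S_k(x) ≥ kθ for every x, so z minimizes S_1. This minimizer is unique. Indeed, at an interior point of a path, every D_i with w_i > 0 is strictly smaller than the larger of its values at the two ends. This proves the claim.

Omit the exceptional leaf, if there is one, and order the others by nonincreasing threshold. Their μ-values form a nondecreasing sequence μ_1, μ_2, … in [w_min, w(V)], and μ_{j+2} ≥ 2μ_j by Claim 2. Therefore ℓ ≤ 3 + 2 log₂(w(V)/w_min).

Finally, each μ_j is a sum of at most n demands, so it lies in [w,nw] for some positive demand w. Each of these ρ intervals contains at most 2 + 2 log₂ n terms of the sequence. Hence ℓ = O(ρ log n). ∎

We now have a dominating family of O(L) tracks, whose descriptions take O(Ln² log n) time to compute. It remains to find an edge containing a minimizer of R.

Probe at a node v, and compute the derivatives of φ along all edges at v, in O(n² log n) additional time. The function φ is convex on every path. If none of these derivatives is negative, then v minimizes φ, and by (6) it minimizes R. If the derivative into a branch B is negative, the derivatives into all other branches are positive. In that case (6) gives R ≥ R(v) outside B.

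Keep a subtree containing a minimizer, initially G. While it has at least three nodes, probe at its centroid v. Either stop at v, or intersect the subtree with B ∪ {v}. A subtree with t nodes is thereby reduced to one with at most ⌊t/2⌋+1 nodes. After O(log n) probes we have found an optimal node or are left with one edge. That edge is a segment, and Lemma 6 applies with p = O(L).

**Theorem 4.** *The minimax regret convex ordered median problem with scenario set Λ_≤ can be solved on a tree in O(Ln^{5/2} log³ n) time. This is O(n^{7/2} log³ n) for arbitrary demands. It is O(n^{5/2} log⁴ n) if the ratio of the largest to the smallest positive demand is n^{O(1)}, or if the number of distinct demands is bounded, and in particular if all demands are equal.*
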